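# On Learning with Total Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for fairness trade-offs deteriorate with the weight $\lambda$ of the fairness penalty, and totally debiased models ($\lambda=\infty$) have been seen to overfit. We ask whether more data cures this, and for which model classes. We determine the exponent of the probability of overfitting, up to constant factors, for all large $\lambda$ and all large category sizes. The answer reverses the usual role of capacity. When the categories are statistically identical and of comparable sizes, total debiasing of a randomised class overfits with probability $\exp(-\Theta(nR(n)^2))$, where $R(n)$ is the Rademacher complexity. It is thus consistent exactly when the class is *too complex* to converge uniformly at the parametric rate. For threshold rules we also derive a limiting distribution: with infinite data and $C$ irrelevant categories, the gain in accuracy over a constant rule is $\exp(-C+\sqrt C\,Z)$, with $Z$ asymptotically standard normal. The exponent is halved when labels are balanced.

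## 1 Introduction

A common way to debias a model is to minimise a statistical loss plus $\lambda$ times a measure of disparity across categories. The paper *On Learning with Fairness Trade-Offs* (Anonymous) bounds the resulting excess risk through category-level Rademacher complexities and a measure $Z_S$ of sample imbalance, both multiplied by $\lambda$. Its experiments, like those of Agrawal et al. (2020), suggest that strongly debiased models overfit. Its bounds, however, say nothing once $\lambda$ reaches $\sqrt n$. Is this overfitting a small-sample effect, and does a simpler model class protect against it?

Earlier guarantees avoid the question in one of two ways. Woodworth et al. (2017), Donini et al. (2018) and Chamon & Ribeiro (2020) relax the empirical constraints. So do Lew et al. (2022), after giving examples in which sampled equality constraints are infeasible. Barthakur & Chamon (2025) keep the equalities, but assume that the attainable constraint values contain a ball around zero, both in the population and in the sample. We need neither a relaxation nor such a constraint qualification, and our condition is necessary as well as sufficient. Veldanda et al. (2022) observed that over-parameterised models can meet fairness constraints trivially in-sample. A mild form of that ability turns out to be what total debiasing requires.

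**Our contributions.**

- First, we prove matching upper and lower bounds on the exponent of the probability of overfitting, in terms of one quantity $\kappa$ (Theorem 1).
- Second, we split $\kappa$ into contributions from true disparities, from Rademacher complexities and from $\lambda$. Complexity enters with a *favourable* sign.
- Third, we characterise consistency. In particular, adding a pure-noise feature can turn an inconsistent procedure into a consistent one.
- Last, we obtain a log-normal limit for the accuracy gain that survives total debiasing of threshold rules (Theorem 2). Imbalance plays no part in it.

## 2 Fairness penalties and loss functions

### 2.1 Set-up and definitions

There are $C\ge2$ categories, and the data are divided into *cells* $a=1,\dots,m$. A cell is either a category ($m=C$, as for demographic parity or equal loss) or a category–label pair ($m=2C$, as for equalised odds). Cell $a$ supplies $n_a$ points $z=(\mathbf x,y)$ with law $P_a$, where $y=\pm1$. All draws are independent and the counts are fixed. We write $n=\sum_an_a$ and $n_{\min}=\min_an_a$.

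The losses $\ell^0(h,z)$ and $\ell(h,z)$ take values in $[0,1]$. The subscripts $D$ and $S$ refer to the true and sample distributions. For $T\in\{D,S\}$, the vector $\mathbf L_T(h)=(L_{T,a}(h))_a$ lists the cell means of $\ell$. The statistical loss $L^0_T(h)$ averages the cell means of $\ell^0$ with fixed weights.

Let $U\subset\mathbb R^m$ be the space of *contrasts*: vectors that sum to zero, within each label if cells are split by label. Let $\Pi$ be the orthogonal projection onto $U$, so that $|\Pi e_a|^2=1-1/C$. The disparity of $h$ is $\Delta_T(h)=\Pi\mathbf L_T(h)$. We consider penalties with
$$b^{-1}|\Delta_T(h)|^q\le\phi_T(h)\le b\,|\Delta_T(h)|^q$$
for some $b,q\ge1$. Sums of absolute gaps have $q=1$, and squared gaps have $q=2$.

For $\lambda\in(0,\infty]$, the trained model $h_S$ minimises $L_S^0+\lambda\phi_S$ over $\mathcal H$, with $\infty\cdot0=0$. *Total debiasing* is the case $\lambda=\infty$. We assume throughout that minimisers exist and that suprema are measurable.

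**Definition 1.** Let $L^*=\inf\{L^0_D(h):\Delta_D(h)=0\}$. The set of *$\varepsilon$-good* models is
$$\mathcal G_\varepsilon=\{h\in\mathcal H:\ L^0_D(h)\le L^*+\varepsilon,\ |\Delta_D(h)|\le\varepsilon\}.$$
Training is *consistent* if $\mathbb P(h_S\notin\mathcal G_\varepsilon)\to0$ for every $\varepsilon>0$.

### 2.2 Assumptions

With $z_i\sim P_a$ and independent random signs $\sigma_i$, the Rademacher complexity of cell $a$ is
$$R_a(k)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1k\sum_{i=1}^k\sigma_i\ell(h,z_i)\Big|.$$

- **(A1) Randomisation.** The set of pairs $(\ell^0(h,\cdot),\ell(h,\cdot))$ is convex. Some model $h_\circ$, such as a coin flip, has constant $\ell$.
- **(A2) Uniform convergence.** In every cell, $R_a(k)\to0$. The same holds for $\ell^0$.
- **(A3) Non-triviality.** There are $\varepsilon_0,\gamma>0$ such that $\mathbb V_{P_a}[\ell(h,z)]\ge\gamma$ for all $a$ and all $h\in\mathcal G_{\varepsilon_0}$.

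Assumption (A3) excludes, for instance, the case where $h_\circ$ is already optimal.

## 3 Learning under strong debiasing

### 3.1 Bounding the probability of overfitting

**Definition 2.** Put $\tau=\lambda^{-1/q}$. For $u\in U$, let
$$N_S(u)=\sup_{h\in\mathcal H}\langle u,\mathbf L_S(h)\rangle+\tau|u|,\qquad \|u\|_{\mathbf n}^2=\sum_a\frac{u_a^2}{n_a}.$$
The *debiasing margin* is
$$\kappa=\min\{\mathbb EN_S(u):\ u\in U,\ \|u\|_{\mathbf n}=1\}.$$

Taking $h=h_\circ$ shows that $N_S(u)\ge\tau|u|\ge0$. Roughly, $\kappa$ is the number of standard errors of disparity that the learner can offset or tolerate in the least favourable direction.

**Theorem 1.** *Assume (A1)–(A3) and fix $0<\varepsilon\le\min(\varepsilon_0,\gamma/8)$. There is a constant $K$, independent of the counts and of $\lambda$, such that whenever $n_{\min}\ge K$ and $\lambda\in[K,\infty]$,*
$$K^{-1}e^{-K\kappa^2}\ \le\ \mathbb P(h_S\notin\mathcal G_\varepsilon)\ \le\ Ke^{-\kappa^2/K}.$$
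*In particular, as $n_{\min},\lambda\to\infty$, training is consistent if and only if $\kappa\to\infty$.*

The proof is in Appendix A.2. It also shows that $|\Delta_D(h_S)|>\varepsilon$ has probability exponentially small in $n_{\min}$. What is lost when $\kappa$ is small is therefore accuracy.

### 3.2 Decomposing the margin

We call the protected attribute a *placebo* if the cells are the categories and all the $P_a$ coincide. We then write $R$ for $R_a$.

**Proposition 1.** *(i) If the loss class is closed under $\ell\mapsto1-\ell$, then, with constants depending only on $m$,*
$$1+\kappa\ \asymp\ 1+\min_{u\in U,\ \|u\|_{\mathbf n}=1}\Big\{\sup_h|\langle u,\mathbf L_D(h)\rangle|+\sum_a|u_a|R_a(n_a)+\tau|u|\Big\}.$$

*(ii) For a placebo with $n_{\min}\ge\pi n$, and with no symmetry assumption,*
$$1+\kappa\ \asymp\ 1+\sqrt n\,\big(R(n)+\lambda^{-1/q}\big),$$
*with constants depending only on $m$ and $\pi>0$.*

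*Proof.* Fix $\|u\|_{\mathbf n}=1$, so that $|u_a|\le\sqrt{n_a}$. Set $Z(h)=\langle u,\mathbf L_S(h)\rangle$ and $E_a=\mathbb E\sup_h|L_{S,a}-L_{D,a}|$. Symmetrisation gives
$$\tfrac12\big(R_a(n_a)-n_a^{-1/2}\big)\le E_a\le2R_a(n_a).\tag{1}$$
We always have $\mathbb E\sup Z\le\sup|\mathbb EZ|+\sum_a|u_a|E_a$.

(i) Here $\sup Z=\sup|Z|$. Jensen's inequality gives $\mathbb E\sup|Z|\ge\sup|\mathbb EZ|$, and then $2\,\mathbb E\sup|Z|\ge\mathbb E\sup|Z-\mathbb EZ|\ge|u_a|E_a$ for each $a$. Apply (1).

(ii) Here $\mathbb EZ=0$, $|u|\asymp\sqrt n$ and $R(n_a)\le R(n)/\pi$, which gives the upper bound. Conversely, $u$ has one entry at least $|u|/(2m)$ and one at most $-|u|/(2m)$. The centred cell processes are independent. By Jensen's inequality, $\mathbb E\sup Z$ cannot increase if one of them is multiplied by a factor in $[0,1]$, or computed on a larger sample. Hence, for independent $z_i,z_i'$,
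$$\mathbb E\sup Z\ge\frac{|u|}{2m}\,\mathbb E\sup_h\frac1n\sum_{i=1}^n\big(\ell(h,z_i)-\ell(h,z_i')\big).$$
The last process is symmetric and vanishes at $h_\circ$. Its expected supremum is therefore at least half that of its absolute value, and so at least $(R(n)-n^{-1/2})/4$ by (1). □

## 4 Some practical consequences

We assume (A1)–(A3) and $n_{\min}\to\infty$ in this section.

### 4.1 Simple classes and redundant categories

**Corollary 1.** *Suppose that the loss class is closed under $\ell\mapsto1-\ell$ and that $R_a(k)=O(k^{-1/2})$ in every cell. Total debiasing is inconsistent if and only if some non-zero contrast $u$ satisfies $\langle u,\mathbf L_D(h)\rangle=0$ for all $h$.*

*Proof.* Such a contrast keeps the minimum in Proposition 1(i) bounded. If there is none, compactness gives $c>0$ with $\sup_h|\langle u,\mathbf L_D(h)\rangle|\ge c|u|\ge c\sqrt{n_{\min}}\,\|u\|_{\mathbf n}$ on $U$. □

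The complexity assumption holds for mixtures over any VC class. Redundant contrasts are not confined to placebos: one exists whenever the $C$ categories are mixtures of fewer than $C$ latent populations.

### 4.2 Complexity as a remedy

Theorem 1 and Proposition 1(ii) give the following.

**Corollary 2.** *For a placebo with $n_{\min}\ge\pi n$, the bounds of Theorem 1 hold with $\kappa^2$ replaced by*
$$nR(n)^2+n\lambda^{-2/q}.$$
*Total debiasing is consistent if and only if $\sqrt nR(n)\to\infty$.*

Under a placebo every model is truly fair, and the in-sample disparities are noise of order $n^{-1/2}$. An equality constraint is unchanged by rescaling, so it does not weaken as this noise shrinks. A class with $R(n)\gg n^{-1/2}$ contains models with much larger spurious disparities. Mixing in a small amount of one of them cancels the noise at little cost.

**Example.** Take a placebo with $\mathbf x$ uniform on $[0,1]^d$ and $\mathbb E[y\mid\mathbf x]=\eta(x_1)$, where $\eta$ is non-zero and has mean zero. Let $\mathcal H$ consist of the 1-Lipschitz acceptance probabilities $h:[0,1]^d\to[0,1]$. Use the misclassification loss and demographic parity, that is, $\ell(h,z)=h(\mathbf x)$.

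Averaging over $x_2,\dots,x_d$ shows that $L^*<1/2$ does not depend on $d$. Good models have covariance with $y$ bounded below, so (A3) holds. By (1), $R(n)$ is comparable to the expected Wasserstein distance $W_1$ between sample and population, up to $O(n^{-1/2})$. The order of that distance is classical (Dudley, 1969; Ajtai et al., 1984), and we obtain:

| Dimension | Order of $\mathbb EW_1$ | Probability that total debiasing overfits |
|---|---|---|
| $d=1$ | $n^{-1/2}$ | bounded away from $0$ |
| $d=2$ | $\sqrt{\log n/n}$ | $n^{-\Theta(1)}$ |
| $d\ge3$ | $n^{-1/d}$ | $\exp(-\Theta(n^{1-2/d}))$ |

One feature of pure noise is enough to restore consistency.

**Remark 1.** The lower bound in Theorem 1 uses convexity only to construct the function $f$ in (4) below. It therefore also covers the penalised logistic regression in the experiments of Anonymous, with bounded features and coefficients and a rescaled loss. Suppose that the attribute is a placebo with $n_{\min}\ge\pi n$, and that the risk minimiser is unique and has a non-constant loss. By continuity, its centred loss serves as $f$ for small $\varepsilon$. Overfitting then has probability bounded away from zero for all $\lambda\ge n$.

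## 5 Asymptotic regime

Theorem 1 says how often total debiasing fails. We now compute how much it loses when one post-processes a fixed score.

Take a placebo with $C$ categories, the misclassification loss and demographic parity. The only feature is a continuously distributed score $x$, which we may take uniform on $[0,1]$. The models are the randomised threshold rules
$$h_\mu(x)=\int\mathbf 1_{\{x\le t\}}\,d\mu(t),$$
where $\mu$ is a probability measure on $[0,1]$.

Let $\eta(x)=\mathbb E[y\mid x]$ and $\alpha(t)=\int_0^t\eta$. Reversing labels and scores if necessary, assume $\alpha(1)=\mathbb Ey\le0$. The best constant rule then rejects everybody, and the *gain* in accuracy of $h_\mu$ over this rule is $\int\alpha\,d\mu$. We assume that the score is useful, meaning $\max\alpha>0$.

**Theorem 2.** *(i) Fix $C\ge2$ and let $n_{\min}\to\infty$, with arbitrary ratios between the counts. The gain of the totally debiased rule converges in distribution to*
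$$A_C=\max\Big\{\int\alpha\,d\mu:\ \int\mathbf B\,d\mu=0\Big\},$$
*where $\mathbf B$ is a standard Brownian bridge in $\mathbb R^{C-1}$.*

*(ii) Let $\nu=1$ if $\mathbb Ey\ne0$ and $\nu=2$ if $\mathbb Ey=0$. Then*
$$\frac{\nu\log(1/A_C)-C}{\sqrt C}\ \xrightarrow[C\to\infty]{d}\ \mathcal N(0,1).$$

The proof is in Appendix A.3. To first order, each irrelevant category divides the gain by $e$, or by $\sqrt e$ for balanced labels, however good the score is. By contrast, if $\lambda=o(n_{\min}^{q/2})$, the penalty vanishes uniformly in probability and the gain tends to $\max\alpha$.

The closest probabilistic results concern the exponential number of steps that a high-dimensional random walk needs before its convex hull absorbs the origin (Eldan, 2014; Tikhomirov & Youssef, 2017). Kabluchko et al. (2017) obtained exact absorption probabilities for walks and bridges, and related them to conic intrinsic volumes. We borrow that viewpoint. Our cones also carry an accuracy constraint, so their formulae do not apply directly.

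## 6 Conclusion

Overfitting under total debiasing need not be a small-sample effect, and it occurs with perfectly balanced categories. When some fairness constraints are redundant, it persists for simple classes at every sample size. It can be removed by a richer class or by keeping $\lambda$ well below $n_{\min}^{q/2}$.

Two limitations remain. The constant in Theorem 1 depends on the population, the class, the penalty and $\varepsilon$. Theorem 2 sends the sample size to infinity before the number of categories, and we have not treated their joint growth.

## References

Agrawal, A., et al. (2020). Debiasing classifiers: is reality at variance with expectation? arXiv:2011.02407.

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

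Anonymous. On learning with fairness trade-offs. Manuscript under double-blind review.

Barthakur, A. and Chamon, L. (2025). Learning with statistical equality constraints. *NeurIPS*. arXiv:2511.14320.

Chamon, L. and Ribeiro, A. (2020). Probably approximately correct constrained learning. *NeurIPS*.

Donini, M., Oneto, L., Ben-David, S., Shawe-Taylor, J. and Pontil, M. (2018). Empirical risk minimization under fairness constraints. *NeurIPS*.

Dudley, R. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Eldan, R. (2014). Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* 11.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11.

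Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27.

Lew, T., Bonalli, R. and Pavone, M. (2022). Sample average approximation for stochastic programming with equality constraints. arXiv:2206.09963.

McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Tikhomirov, K. and Youssef, P. (2017). When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? *Ann. Probab.* 45.

Veldanda, A. K., et al. (2022). Fairness via in-processing in the over-parameterized regime: a cautionary tale. arXiv:2206.14853.

Woodworth, B., Gunasekar, S., Ohannessian, M. and Srebro, N. (2017). Learning non-discriminatory predictors. *COLT*.

## A Proofs

### A.1 A uniform bound on the sample margin

The function $N_S$ can be very anisotropic, so we discretise it in a geometry adapted to its mean.

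**Lemma 1.** *Let $r=\dim U$ and suppose that $\kappa>0$. For a constant $c_r$ depending only on $r$, with probability at least $1-c_re^{-\kappa^2/(128r^2)}$,*
$$N_S(u)\ge\frac{\kappa}{6r}\|u\|_{\mathbf n}\quad\text{for all }u\in U.$$

*Proof.* Both $N_S$ and $N=\mathbb EN_S$ are finite, convex and positively homogeneous. The set $Q=\{N\le1\}$ is a convex body in $U$ that contains $0$ and lies in $\{\|u\|_{\mathbf n}\le1/\kappa\}$.

John's theorem gives a point $c$ and a centred ellipsoid $J$, with norm $|\cdot|_J$, such that $c+J\subset Q\subset c+rJ$. Since $0\in Q$, we have $|c|_J\le r$ and $Q\subset2rJ$. Since $J\subset(Q-Q)/2$, we have $\|u\|_{\mathbf n}\le|u|_J/\kappa$.

Let $\mathcal T$ consist of an $(8\sqrt r)^{-1}$-net of $4rJ$ for $|\cdot|_J$, together with the points $c\pm j_i$ for a $J$-orthonormal basis $(j_i)$. Its size depends only on $r$. McDiarmid's inequality gives, for $v\in\mathcal T$,
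$$\mathbb P\big(|N_S(v)-N(v)|>\tfrac14\big)\le2e^{-1/(8\|v\|_{\mathbf n}^2)}\le2e^{-\kappa^2/(128r^2)}.$$
Suppose that none of these events occurs. Then $N_S\le5/4$ on the convex hull of the points $c\pm j_i$, which contains $c+r^{-1/2}J$.

Let $|u|_J=6r$. A net point nearest to $u/2+c/8$ has the form $v=u/2+w/8$ with $w\in c+r^{-1/2}J$. It satisfies $|v|_J>2r$, so $N(v)>1$. Therefore
$$\tfrac34<N_S(v)\le\tfrac12N_S(u)+\tfrac5{32},$$
and $N_S(u)>1$. By homogeneity, $N_S(u)\ge|u|_J/(6r)\ge\kappa\|u\|_{\mathbf n}/(6r)$ on $U$. □

### A.2 Proof of Theorem 1

**Step 1 (preliminaries).** Comparison with $h_\circ$ gives $\lambda\phi_S(h_S)\le1$. Hence, for $K$ large,
$$|\Delta_S(h_S)|\le b\tau\le\varepsilon/2.\tag{2}$$
Consider the event
$$\mathcal E=\Big\{\sup_h|L_S^0-L_D^0|\le\varepsilon/8,\ \ \sup_h|\mathbf L_S-\mathbf L_D|\le\varepsilon/2\Big\}.$$
By (A2), symmetrisation and McDiarmid's inequality, $\mathbb P(\mathcal E^c)\le K'e^{-n_{\min}/K'}$ for some constant $K'$. Testing Definition 2 on $\Pi e_a$, for a smallest cell $a$, gives $\kappa\le4\sqrt{mn_{\min}}$. So $\mathbb P(\mathcal E^c)$ obeys the claimed upper bound. On $\mathcal E$, (2) gives $|\Delta_D(h_S)|\le\varepsilon$.

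**Step 2 (upper bound).** We may assume $\kappa>0$. We use the standard device of restoring feasibility by mixing. Fix $h^*$ with $\Delta_D(h^*)=0$ and $L_D^0(h^*)\le L^*+\varepsilon/4$, and put $\theta=\varepsilon/(4b)$. By Hoeffding's inequality,
$$\sum_an_a\big(L_{S,a}(h^*)-L_{D,a}(h^*)\big)^2<\Big(\frac{\theta\kappa}{6r}\Big)^2\tag{3}$$
except with probability at most $2me^{-\theta^2\kappa^2/(18r^2m)}$.

Suppose that $\mathcal E$, (3) and the conclusion of Lemma 1 hold. Set $v=-(1-\theta)\Delta_S(h^*)/\theta$. By the Cauchy–Schwarz inequality, every non-zero $u\in U$ satisfies
$$\langle u,v\rangle<\frac{\kappa}{6r}\|u\|_{\mathbf n}\le N_S(u).$$
Now $N_S$ is the support function of the convex set $\Delta_S(\mathcal H)+\{w\in U:|w|\le\tau\}$. By the separation theorem, this set contains $v$. So some $h'\in\mathcal H$ has $|\Delta_S(h')-v|\le\tau$.

The mixture $\tilde h=(1-\theta)h^*+\theta h'$ has $|\Delta_S(\tilde h)|\le\theta\tau$, whence $\lambda\phi_S(\tilde h)\le\varepsilon/4$. It also has $L_D^0(\tilde h)\le L^*+\varepsilon/2$. Thus
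$$L_D^0(h_S)\le L_S^0(\tilde h)+\lambda\phi_S(\tilde h)+\varepsilon/8\le L^*+\varepsilon.$$
This proves the upper bound.

**Step 3 (one perturbation that moves all good models).** Let $u$ attain the minimum in Definition 2. Choose a cell $a$ with $|u_a|\ge\sqrt{n_a/m}$.

The centred losses of the models in $\mathcal G_\varepsilon$ form a non-empty convex subset of $L^2(P_a)$. They are bounded by $1$ and have squared norm at least $\gamma$. The element $f$ of least norm in the closure of this set therefore satisfies
$$\mathbb E_{P_a}f=0,\qquad|f|\le1,\qquad\mathbb E_{P_a}[f\,\ell(h,\cdot)]\ge\gamma\quad\text{for all }h\in\mathcal G_\varepsilon.\tag{4}$$
Put
$$g=\operatorname{sign}(u_a)f,\qquad\beta=\frac{2\sqrt m\,(5+b)}{\gamma},\qquad t=\min\Big\{1,\frac{\beta(1+\kappa)}{\sqrt{n_a}}\Big\}.$$
Let $S'$ be a sample in which cell $a$ has law $(1-tg)P_a$ and the other cells are unchanged.

**Step 4 (coupling).** Let $g_\pm$ be the positive and negative parts of $g$. Set $\rho=\mathbb E_{P_a}g_+>0$ and $Q_\pm=g_\pm P_a/\rho$. Then
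$$P_a=(1-tg_+)P_a+t\rho\,Q_+,\qquad(1-tg)P_a=(1-tg_+)P_a+t\rho\,Q_-.$$
We can thus couple $S$ and $S'$ so that they agree outside $I\sim\mathrm{Bin}(n_a,t\rho)$ positions. At these positions they carry independent samples from $Q_+$ and $Q_-$, with empirical measures $\widehat Q_\pm$. Consequently,
$$L_{S,a}(h)-L_{S',a}(h)=\frac I{n_a}\int\ell(h,\cdot)\,d(\widehat Q_+-\widehat Q_-).$$

The loss class converges uniformly under $Q_\pm$. Indeed, keeping each point of a $P_a$-sample with probability $g_\pm(z)$ yields a $Q_\pm$-sample of proportional size. Deleting terms cannot increase the expected supremum of a Rademacher sum, so (A2) transfers.

Since $tn_a\ge\sqrt{n_a}$, we have $I\to\infty$ and $I/(t\rho n_a)\to1$ in probability. Moreover, there are at most $2m$ possible functions $g$, and none depends on the counts or on $\lambda$. For $K$ large, (4) thus gives, with probability at least $3/4$,
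$$\operatorname{sign}(u_a)\big(L_{S,a}(h)-L_{S',a}(h)\big)\ge t\gamma/2\quad\text{for all }h\in\mathcal G_\varepsilon.\tag{5}$$

**Step 5 (no good model can be selected).** Let $\mathcal A$ be the set of samples on which every $h\in\mathcal G_\varepsilon$ has a sample disparity of norm greater than $b\tau$. We claim that $\mathbb P(S'\in\mathcal A)\ge1/2$.

If $t<1$, Markov's inequality gives $N_S(u)\le4\kappa$ with probability at least $3/4$. Together with (5), this implies for every good $h$ that
$$\langle u,\Delta_{S'}(h)\rangle\le4\kappa-(5+b)(1+\kappa)<-b\kappa\le-b\tau|u|.$$

If $t=1$, we use $\mathbb P(\mathcal E)\ge3/4$ instead. On $\mathcal E$, (5) implies for every good $h$ that
$$|\Delta_{S'}(h)|\ge\frac\gamma2|\Pi e_a|-|\Delta_S(h)|\ge\frac\gamma3-\frac{3\varepsilon}2>\frac\varepsilon2\ge b\tau.$$
The claim holds in both cases.

**Step 6 (lower bound).** The likelihood ratio of $S'$ to $S$ has second moment at most $(1+t^2)^{n_a}\le e^{\beta^2(1+\kappa)^2}$. By the Cauchy–Schwarz inequality,
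$$\mathbb P(S\in\mathcal A)\ge\tfrac14e^{-\beta^2(1+\kappa)^2}.$$
By (2), $S\in\mathcal A$ implies $h_S\notin\mathcal G_\varepsilon$. □

### A.3 Proof of Theorem 2

We use two published results.

**Fact 1** (Steiner formula, Crofton formula and interlacing; McCoy & Tropp, 2014; Amelunxen et al., 2014, Section 5). Let $\mathcal K\subset\mathbb R^d$ be a closed convex cone that is not a subspace. Its intrinsic volumes form the law of an integer variable $V$ with two properties.

- For a standard Gaussian vector $g$, the variable $\sup_{f\in\mathcal K}\{2\langle g,f\rangle-|f|^2\}$ is distributed as $\chi^2_V$.
- A uniformly random subspace of codimension $k<d$ meets $\mathcal K\setminus\{0\}$ with probability between $\mathbb P(V>k)$ and $\mathbb P(V\ge k)$.

**Fact 2** (Groeneboom, 1983). The slopes $v$ of the faces of the concave majorant of Brownian motion on $[0,\infty)$ form a Poisson process on $(0,\infty)$ with intensity $dv/v$. The face of slope $v$ has duration $\zeta_v^2/v^2$, where the marks $\zeta_v^2$ are independent $\chi_1^2$ variables.

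**Step 1 (proof of (i)).** Write $\Psi(\alpha,\mathbf B)$ for the value of the programme defining $A_C$.

Almost surely, $0$ is interior to the convex hull of $\mathbf B([0,1])$. For Brownian motion on $[0,s]$, this event has a positive probability that does not depend on $s$, so Blumenthal's law makes it almost sure. The bridge inherits it by absolute continuity on $[0,1/2]$.

At such a path, $\Psi$ is continuous under uniform convergence of both arguments. Indeed, the hulls of all nearby paths contain a fixed ball, say of radius $\rho$. A measure feasible for one such path becomes feasible for another, at distance $\epsilon$, after mixing in a suitable measure with weight at most $\epsilon/\rho$.

Choose a $\|\cdot\|_{\mathbf n}$-orthonormal basis $(u^i)$ of $U$. Let $\widehat F_a$ be the empirical distribution function of the scores in cell $a$. In-sample parity reads $\int\mathbf B_S\,d\mu=0$, where
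$$B_S^i(t)=\sum_a\frac{u^i_a}{\sqrt{n_a}}\cdot\sqrt{n_a}\big(\widehat F_a(t)-t\big).$$
The matrix $(u_a^i/\sqrt{n_a})$ has orthonormal rows. Applying Donsker's theorem along subsequences on which it converges shows that $\mathbf B_S$ tends in law to $\mathbf B$. Finally, the gain of $h_S$ differs from $\Psi(\alpha,\mathbf B_S)$ by at most $2\sup_h|L^0_S-L^0_D|$, which tends to $0$ in probability.

**Step 2 (reduction to a cone).** Fix a dyadic $t_0\in(0,1)$ with $\alpha(t_0)>0$, and let $0<\delta\le\alpha(t_0)/2$. For a finite measure $\mu$ on $(0,1)$, of mass $|\mu|$, put
$$f_\mu(x)=\int(\mathbf 1_{\{x\le t\}}-t)\,d\mu(t).$$
Define the convex cone
$$\mathcal K=\Big\{f_\mu:\int\alpha\,d\mu\ge\delta|\mu|\Big\}\subset L^2[0,1].$$
For a scalar Brownian motion $W$, let
$$F(f)=2\int f\,dW-\|f\|_2^2,\qquad X=\sup_{f\in\mathcal K}F(f).$$
The integrals are defined pathwise, by parts.

A superscript $j$ will indicate that measures are restricted to the grid $2^{-j}\mathbb Z$. Step 1 gives $A_C^j\uparrow A_C$ almost surely. Likewise $X^j\uparrow X$: rounding $\mu$ to the interior grid points changes $F(f_\mu)$ and $\int\alpha\,d\mu$ by $o(1)$, and a vanishing atom at $t_0$ restores the constraint.

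For large $j$, $\mathcal K^j$ is a non-zero pointed polyhedral cone in a space of dimension $2^j-1$. Writing $\mathbf B(t)=\mathbf W(t)-t\mathbf W(1)$, we have $\int\mathbf B\,d\mu=\int f_\mu\,d\mathbf W$. On that space, the map $f\mapsto\int f\,d\mathbf W$ is a standard Gaussian matrix with $C-1$ rows.

Atoms at $0$ and $1$ can be discarded, since $\mathbf B=0$ and $\alpha\le0$ there. So $A^j_C\ge\delta$ exactly when the kernel of this matrix meets $\mathcal K^j\setminus\{0\}$. Fact 1 provides a variable $V$ with
$$X^j\overset d=\chi^2_V,\qquad\mathbb P(V\ge C)\le\mathbb P(A_C^j\ge\delta)\le\mathbb P(V\ge C-1).\tag{6}$$

**Step 3 (bounded monotone functions).** Let $\widetilde W(t)=W(1-t)-W(1)$. For $s>0$, let $t_s$ be the smallest maximiser of $W(t)-st$ on $[0,1]$, and set
$$G(M)=2\int_0^M\big(W(t_s)-st_s\big)\,ds.$$
Define $\tilde t_s$ and $\widetilde G$ in the same way from $\widetilde W$.

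Integrating over level sets shows that every non-increasing $f$ with values in $[-M',M]$ satisfies
$$F(f)\le G(M)+\widetilde G(M').\tag{7}$$
The point $1-\tilde t_s$ maximises $W(t)+st$, so $t_s\le1-\tilde t_{s'}$ for all $s,s'>0$. Hence (7) is an equality for
$$f^*(x)=\int_0^M\mathbf 1_{\{x\le t_s\}}\,ds-\int_0^{M'}\mathbf 1_{\{x>1-\tilde t_s\}}\,ds.$$
The function $s\mapsto\max_t\{W(t)-st\}$ has derivative $-t_s$ almost everywhere. Therefore, whatever $M$ and $M'$,
$$\|f^*\|_1\le\int_0^\infty(t_s+\tilde t_s)\,ds=\max W+\max\widetilde W=:\Xi.\tag{8}$$

**Step 4 (the law of $G$).** The restrictions of $W$ and $\widetilde W$ to $[0,1/2]$ are independent. Extend them to independent Brownian motions on $[0,\infty)$. For $s$ above a finite random level, the original and extended maxima of $W(t)-st$ are both attained in $[0,1/2]$, so they agree.

By Fact 2, the extended maximum is $\sum_v(v-s)_+\zeta_v^2/v^2$. Uniformly in $M\ge1$, it follows that
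$$G(M)=\sum_vw_M(v)\zeta_v^2+O_{\mathbb P}(1),\qquad w_M(v)=\frac{(v-1)_+^2-(v-M)_+^2}{v^2}.$$
The difference $|w_M-\mathbf 1_{[1,M]}|$ vanishes below $1$. It is at most $2/v$ on $[1,M]$ and at most $2M/v$ beyond, so its integral against $dv/v$ is at most $4$. Hence
$$G(M)=\sum_{1\le v\le M}\zeta_v^2+O_{\mathbb P}(1).\tag{9}$$
The same holds for $\widetilde G$, with an independent sum. Each sum is compound Poisson with mean $\log M$ and variance $3\log M$, a normalisation familiar from Groeneboom & Pyke (1983).

Put $\Lambda=\nu\log(1/\delta)$ and $Y=G(1/\delta)+\widetilde G((\nu-1)/\delta)$. As $\delta\to0$, the central limit theorem gives
$$(Y-\Lambda)/\sqrt\Lambda\ \xrightarrow{d}\ \mathcal N(0,3).\tag{10}$$

**Step 5 (comparison of $X$ and $Y$).** We show that $X=Y+O_{\mathbb P}(\log\Lambda)$.

*Lower bound.* Take $f^*$ with $M=1/\delta$ and $M'=(\nu-1)/\delta$. Its centred version is $f_\mu$, where $\mu$ is the sum of the images of Lebesgue measure under $s\mapsto t_s$ on $(0,M]$ and $s\mapsto1-\tilde t_s$ on $(0,M']$. Thus $\delta|\mu|\le2$.

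We always have $|\alpha(t)|\le t$, and also $|\alpha(t)|\le1-t$ when $\nu=2$. So (8) gives $\int|\alpha|\,d\mu\le\Xi$. Adding an atom of mass $2(2+\Xi)/\alpha(t_0)$ at $t_0$ then produces an element of $\mathcal K$. By (8), centring and adding this atom change $F$ by $O_{\mathbb P}(1)$. Hence $X\ge Y-O_{\mathbb P}(1)$.

*Upper bound.* Since $\|\eta\|_2\le1$, every $f_\mu\in\mathcal K$ satisfies
$$\|f_\mu\|_2\ge\langle\eta,f_\mu\rangle=\int\big(\alpha(t)-t\alpha(1)\big)\,d\mu\ge\delta|\mu|+|\alpha(1)|\int t\,d\mu.$$
Moreover, $-\int t\,d\mu\le f_\mu\le|\mu|$. So if $\|f_\mu\|_2\le\Lambda$, then $|f_\mu|\le\Lambda/\delta$. When $\nu=1$, we also have $f_\mu\ge-\Lambda/|\alpha(1)|$. By (7) and (9),
$$\sup\{F(f):f\in\mathcal K,\ \|f\|_2\le\Lambda\}\le Y+O_{\mathbb P}(\log\Lambda).$$
Optimising along the rays of $\mathcal K$ shows that the left-hand side is at least $\min(X,\Lambda^2)$. As $Y=O_{\mathbb P}(\Lambda)$, we obtain $X\le Y+O_{\mathbb P}(\log\Lambda)$.

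**Step 6 (proof of (ii)).** Fix $\xi\in\mathbb R$ and choose $\delta$ so that $\Lambda=C+\xi\sqrt C$. By Step 2, we can let $j$ grow with $C$ so fast that $X-X^j\to0$ in probability and
$$\mathbb P(A_C>\delta)-o(1)\le\mathbb P(A_C^j\ge\delta)\le\mathbb P(A_C\ge\delta).\tag{11}$$

By (6), (10) and Step 5, $(\chi^2_V-\Lambda)/\sqrt\Lambda$ tends to $\mathcal N(0,3)$. The law of large numbers then forces $V/\Lambda\to1$ in probability. The central limit theorem, applied conditionally on $V$, gives for each real $\omega$
$$\mathbb Ee^{i\omega(\chi_V^2-\Lambda)/\sqrt\Lambda}=e^{-\omega^2}\,\mathbb Ee^{i\omega(V-\Lambda)/\sqrt\Lambda}+o(1).$$
The left-hand side tends to $e^{-3\omega^2/2}$, so $(V-\Lambda)/\sqrt\Lambda$ tends to $\mathcal N(0,1)$.

By (6), $\mathbb P(A_C^j\ge\delta)\to\Phi(\xi)$, where $\Phi$ is the standard normal distribution function. Since $\xi$ is arbitrary and $\Phi$ is continuous, (11) yields
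$$\mathbb P\big(\nu\log(1/A_C)\le C+\xi\sqrt C\big)\to\Phi(\xi).\qquad\square$$
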